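# On consistency of inverse probability weighting for the treatment effect in the treated when the weights are estimated

Claude

*Autonomous unpublished manuscript*

## Abstract

When the average treatment effect in the treated (ATT) is estimated by inverse probability weighting (IPW), replacing the true weights by maximum likelihood estimates is known to change the asymptotic variance in either direction. This paper shows that estimating the weights can also slow convergence and destroy consistency. Throughout, the logistic propensity score model is correct and has a fixed number $J$ of covariates. The outcome and the true weights are bounded, so the estimator with true weights is $\sqrt n$-consistent. For every $J\ge6$, a distribution with heavy-tailed covariates is constructed under which the estimator with estimated weights is inconsistent. For every $r<2$ and suitably large $J$, the covariates can have a finite $r$th moment while, along a sequence of sample sizes, the coverage of both the robust and the stacked estimating equations Wald intervals is below any prescribed positive level. If the covariates have a finite $r$th moment among the treated, $0<r\le2$, the worst-case rate is shown to be $n^{-\rho}$, up to arbitrarily small powers of $n$, where

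$$\rho=\min\left[\frac12,\ \left\{1-\frac{(J-3)_+(2-r)}{4r}\right\}_+\right].$$

With no moment condition, the rate is $n^{-1/2}$ if the propensity score is also bounded away from zero. Otherwise, truncating the estimated weights restores this rate up to a logarithmic factor.

Keywords: consistency, estimated propensity score, heavy tails, logistic regression, positivity, sandwich variance estimator

## 1 Introduction

Observational studies often include individuals who had almost no chance of being exposed, such as patients in whom a drug is contraindicated. These individuals make the average treatment effect (ATE) hard to estimate. They appear harmless for the ATT, because IPW gives them weights near zero. Accordingly, analyses of the ATT usually require only that the propensity score stay away from one (Imbens, 2004).

In practice the weights are estimated, most often by logistic regression. For the ATE, estimating the weights does not increase the asymptotic variance (Lunceford and Davidian, 2004). Reifeis and Hudgens (2020) showed that for the ATT it can either increase or decrease the variance. They recommended a variance estimator based on stacked estimating equations (SEE) in place of the robust Huber-White (HW) estimator. Abadie and Imbens (2016) found the same ambiguity for matching, and Orihara (2023) showed that the HW estimator is conservative when the treatment effect is constant. These results hold under regularity conditions, and in all of them the cost of estimating the weights is a constant factor in the variance.

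Here it is determined how large this cost can be. Reifeis and Hudgens state, as is customary, that the IPW ATT estimator is consistent given stable unit treatment values, positivity, conditional exchangeability and a correct propensity score model. We prove that these assumptions do not suffice, even with six covariates, a binary outcome, no treatment effect and true weights no larger than one. With bounded outcomes and true weights, finite second moments of the covariates justify the usual theory. We show that no lower moment guarantees even consistency in all dimensions, and we find the exact worst-case exponent of convergence for each number of covariates and each order of moment among the treated. The failure requires individuals whose probability of exposure is near zero.

Known failures of IPW have other causes. They include unbounded true weights (Khan and Tamer, 2010; Ma and Wang, 2020), misspecification (Kang and Schafer, 2007), and a number of covariates that grows with the sample size (Su et al., 2023). The closest work in technique is that of Chardon, Pathak and Zhivotovskiy (2026), who showed that the logistic log-likelihood ratio can be of order $\log n$ in fixed dimension when the design is unrestricted. Their use of Shtarkov sums and hyperplane arrangements is adapted in Lemma 1, and the use of polynomials in our examples is in the spirit of their Vandermonde lower bound. A large likelihood ratio need not produce a large weight, however. The new steps are a construction that converts one into the other under a single fixed distribution, and a matching upper bound in terms of moments.

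Section 2 defines the estimators and states the results. Section 3 constructs the examples, and Section 4 discusses implications and open cases. Proofs are given in the Appendices.

## 2 Methods

### 2.1 IPW ATT Estimator

Let $A$ be a binary exposure, $Y^1$ and $Y^0$ the potential outcomes, and $Y=AY^1+(1-A)Y^0$. Let $L\in\mathbb R^J$ be the covariates and $X=(1,L^\top)^\top$. The estimand is $ATT=\mu_1-\mu_0$, where $\mu_a=E(Y^a\mid A=1)$. Write $p_1=P(A=1)$, $e(L)=P(A=1\mid L)$ and $h=e/(1-e)$, and let $|\cdot|$ denote the Euclidean norm. The following conditions are assumed throughout.

- **(C1)** For $a=0,1$, $Y^a\in[0,1]$ and $Y^a$ is independent of $A$ given $L$.
- **(C2)** $e(L)=\operatorname{expit}(\alpha^\top X)$ for some $\alpha$, and $L$ is not concentrated on an affine hyperplane.
- **(C3)** $e(L)\le1-\eta$ almost surely, for some $\eta>0$.

The data are $n$ independent copies of $(L,A,Y)$ from a distribution that does not depend on $n$. Let $\hat\alpha$ be the maximum likelihood estimator (MLE), which exists uniquely with probability tending to one by Lemma 2. Put $\hat h_i=\exp(\hat\alpha^\top X_i)$ and $\hat e_i=\hat h_i/(1+\hat h_i)$. The true and estimated weights are $W_i=A_i+(1-A_i)h_i$ and $\hat W_i=A_i+(1-A_i)\hat h_i$. With $H=\sum_i(1-A_i)\hat h_i$, the estimator is

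$$\widehat{ATT}=\hat\mu_1-\hat\mu_0,\qquad \hat\mu_1=\frac{\sum_iA_iY_i}{\sum_iA_i},\qquad \hat\mu_0=\frac{\sum_i(1-A_i)\hat h_iY_i}{H}. \tag{1}$$

Let $\widehat{ATT}^*$ denote (1) computed with the true weights. It is a smooth function of averages of bounded variables. It is therefore $\sqrt n$-consistent and asymptotically normal for every distribution of $L$.

### 2.2 Variance Estimators

Define

$$u_i=\frac{A_i(Y_i-\hat\mu_1)}{\sum_jA_j}-\frac{(1-A_i)\hat h_i(Y_i-\hat\mu_0)}{H},$$

$$\hat g=H^{-1}\sum_i(1-A_i)\hat h_i(Y_i-\hat\mu_0)X_i,\qquad \hat I=\sum_i\hat e_i(1-\hat e_i)X_iX_i^\top .$$

The HW estimator returned by weighted least squares software and the empirical SEE sandwich estimator are, respectively,

$$\hat\Sigma^*/n=\sum_iu_i^2,\qquad \hat\Sigma/n=\sum_i\{u_i-(A_i-\hat e_i)\hat g^\top\hat I^{-1}X_i\}^2. \tag{2}$$

If $E|L|^2<\infty$, the standard theory applies. In that case $\hat\alpha$ is asymptotically linear (Hjort and Pollard, 1993) and $\max_i|X_i|=o_p(\sqrt n)$, so $\hat h_i/h_i\to1$ uniformly in $i$. A Taylor expansion then gives the conclusions of Reifeis and Hudgens:

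$$\sqrt n(\widehat{ATT}-ATT)\to_d N(0,\Sigma),\qquad \hat\Sigma\to_p\Sigma . \tag{3}$$

### 2.3 Asymptotic Results

For $0<r\le2$, let $\mathcal P(J,r)$ be the set of distributions with $J$ covariates that satisfy (C1)–(C3) and $E(|L|^r\mid A=1)<\infty$. Let $\mathcal P_0(J)$ be the set that satisfy (C1)–(C3) and

$$Y^1=Y^0\in\{0,1\},\qquad W\le1,\qquad p_1\ge1/4 .$$

Thus $ATT=0$ on $\mathcal P_0(J)$.

**Theorem 1.**

*(a) Let $J\ge6$ and $0<r<2(J-4)/J$. There is a distribution in $\mathcal P_0(J)\cap\mathcal P(J,r)$ for which*

$$\limsup_{n\to\infty}P(\widehat{ATT}\le-0.4)\ge\exp(-3).$$

*(b) Let $0<r<2$ and $\varepsilon>0$. For some $J$ there is a distribution in $\mathcal P_0(J)$ with $E|L|^r<\infty$ for which*

$$\limsup_{n\to\infty}P(\widehat{ATT}\le-0.4,\ \hat\Sigma\le2,\ \hat\Sigma^*\le2)>1-\varepsilon .$$

In part (b), both Wald intervals have coverage below $\varepsilon$ at infinitely many sample sizes, whatever their fixed nominal level. No other variance estimator can restore coverage with an interval that is centered at $\widehat{ATT}$ and has vanishing length.

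The next theorem gives the rate in each dimension. With $x_+=\max(x,0)$, let

$$\gamma=\frac{(J-3)_+(2-r)}{4r},\qquad \rho=\min\{1/2,\ (1-\gamma)_+\}. \tag{4}$$

**Theorem 2.** *Let $J\ge1$, $0<r\le2$ and $\varepsilon>0$.*

*(a) For every distribution in $\mathcal P(J,r)$,*

$$\max_i\hat W_i=O_p(n^{\gamma+\varepsilon}),\qquad \widehat{ATT}-ATT=O_p(n^{-\rho+\varepsilon}).$$

*(b) For some distribution in $\mathcal P_0(J)\cap\mathcal P(J,r)$, $\widehat{ATT}-ATT$ is not $O_p(n^{-\rho-\varepsilon})$.*

With at most three covariates, any positive moment gives the exponent $1/2$. Table 1 lists the thresholds for more covariates. For example, if the covariates are only known to have a finite mean among the treated, the worst-case exponent is $1/2$ for $J\le5$, $1/4$ for $J=6$, and $0$ for $J\ge7$.

**Table 1.** Behavior of $\widehat{ATT}$ over $\mathcal P(J,r)$.

| $J$ | Exponent is $1/2$ if and only if | Always consistent if | Can be inconsistent if |
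|---|---|---|---|
| 4 | $r\ge2/3$ | $r>2/5$ | not determined |
| 5 | $r\ge1$ | $r>2/3$ | not determined |
| 6 | $r\ge6/5$ | $r>6/7$ | $r<2/3$ |
| 20 | $r\ge34/19$ | $r>34/21$ | $r<8/5$ |
| $J\ge6$ | $r\ge\frac{2(J-3)}{J-1}$ | $r>\frac{2(J-3)}{J+1}$ | $r<\frac{2(J-4)}{J}$ |

The last result shows that small propensity scores are essential to these failures, and gives a remedy.

**Theorem 3.** *Assume (C1)–(C3), with any fixed $J$ and no moment condition.*

*(a) If $e(L)$ is also bounded away from zero, then $\max_i\hat W_i=O_p(1)$ and $\widehat{ATT}-ATT=O_p(n^{-1/2})$. The normalized IPW estimator of the ATE is then $\sqrt n$-consistent as well.*

*(b) If $\hat h_i$ is replaced by $\min(\hat h_i,\log n)$ in both the numerator and the denominator of $\hat\mu_0$, the resulting ATT estimator has error $O_p\{(\log n/n)^{1/2}\}$.*

## 3 Construction of the Examples

The examples come from one family of discrete distributions. Its parameters are positive integers $k,q_1,\dots,q_k$ and positive numbers $\beta,\lambda,\nu,\kappa$, with $\beta\max_bq_b<1$. The number of covariates is

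$$J=2+\sum_{b=1}^k(q_b+1).$$

Write $L=(L^{(1)},L')$ with $L^{(1)}$ scalar. The true model is $\operatorname{logit}e(L)=L^{(1)}$. The distribution of $L$ consists of a *base* and a sequence of *layers*, each of which disturbs the MLE at one sample size.

The layer for sample size $n$ is defined as follows. Put

$$M=\lceil n^\beta\rceil,\qquad m_b=M^{q_b},\qquad \sigma=\sqrt n(\log n)^2.$$

Write $\theta\in\mathbb R^{J-1}$ as $(s,z_1,y_1,\dots,z_k,y_k)$, with $s$ and $y_b$ scalar and $z_b\in\mathbb R^{q_b}$. For each block $b$ and each $j\in\{1,\dots,M\}^{q_b}$, define the linear form

$$f_{bj}(\theta)=-s|j|^2+2Mj^\top z_b-M^2y_b .$$

For any $j_b\in\mathbb R^{q_b}$,

$$z_b=sj_b/M,\quad y_b=s|j_b|^2/M^2\quad\Longrightarrow\quad f_{bj}(\theta)=-s|j-j_b|^2. \tag{5}$$

Each atom of the layer is specified by its value of $L^{(1)}$ and a linear form $\phi$. Its remaining coordinates $L'$ are determined by $\theta^\top L'=\sigma\phi(\theta)$ for all $\theta$. The atoms are listed in Table 2.

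**Table 2.** Atoms of the layer for sample size $n$.

| Type | Number of atoms | $L^{(1)}$ | $\phi(\theta)$ | Probability of each atom |
|---|---|---|---|---|
| I | one for each $(b,j)$ | $-\log m_b$ | $q_b\{s+f_{bj}(\theta)\}$ | $\nu/n$ |
| II | one for each $(b,j)$ | $-2\log n$ | $(\log n)f_{bj}(\theta)$ | $(\log n)/n$ |
| III | one | $-\log\log n$ | $\lambda s$ | $\kappa/n$ |

The layer has total probability $n^{-1+\beta\max_bq_b+o(1)}$, which tends to zero. Hence $n_1<n_2<\cdots$ can be chosen inductively, with $n_l\ge2^l$, so that the layers for these sample sizes have the following properties.

1. Their total probability is at most $0.01$, and the layers after the $l$th have total probability at most $n_l^{-2}$.
2. On layer $l$, $-2\log n_l\le L^{(1)}<-1$.
3. The base and the layers before the $l$th together have at most $\log\log n_l$ atoms, all with $|X|\le\log\log n_l$.

The base consists of the origin and the negatives of the $J$ coordinate vectors, which share the remaining probability equally. On the base, $Y^1=Y^0$ is Bernoulli$(1/2)$, independently of $(L,A)$. On the layers, $Y^1=Y^0=1$.

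The three types have separate roles. With positive probability, exactly one type I individual in a block is treated. By (5), the MLE can raise that individual's fitted probability without raising those at the other type I atoms, and so gain about $\log m_b$ in log-likelihood. The untreated type II individuals force this gain to be obtained by increasing $s$. An untreated type III individual then receives a weight of roughly $\exp(\lambda s)$, at a cost in log-likelihood of only about $\lambda s$.

Let $N_0,N_1,\dots,N_k$ be independent Poisson variables with means $\kappa,\nu,\dots,\nu$. Let $\pi$ be the probability of the event

$$\max_{1\le b\le k}N_b\le1,\qquad 0<\lambda N_0<\sum_{b=1}^kq_bN_b . \tag{6}$$

**Proposition 1.** *The distribution just constructed belongs to $\mathcal P_0(J)$ and has the following properties.*

*(a) If $r(1/2+2\beta)<1$, then $E(|L|^r\mid A=1)<\infty$. If $r(1/2+2\beta)+\beta\max_bq_b<1$, then $E|L|^r<\infty$.*

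*(b) Let $1/2<\xi<\lambda\beta$. At $n=n_l$, with probability at least $\pi-o(1)$ as $l\to\infty$,*

$$\max_i\hat W_i\ge n^\xi,\qquad \widehat{ATT}\le-0.45\,\frac{n^\xi}{2n+n^\xi}.$$

Theorems 1 and 2(b) follow from suitable choices of the parameters, given in Appendix C.

## 4 Discussion

With a correct logistic model and bounded true weights, estimating the ATT weights can turn a $\sqrt n$-consistent estimator into an inconsistent one. This happens although the regression coefficients converge at nearly the usual rate (Lemma 2). Individuals with negligible true weights still influence the logistic fit, and through it the estimated weights of others.

For a fixed distribution the failure requires $E|L|^2=\infty$, but it also limits uniform statements about bounded covariates. In Theorem 1(b), move the mass of all layers after the $l$th to the origin. This changes the law of a sample of size $n_l$ by at most $1/n_l$ in total variation. Rescaling $L$ into $[-1,1]^J$ then leaves (1) and (2) unchanged. For that $J$, neither Wald interval is uniformly valid over the finitely supported members of $\mathcal P_0(J)$ with covariates in $[-1,1]^J$, although (3) holds for each of them.

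The examples are worst cases at very large sample sizes, and they do not call any particular data analysis into question. Reifeis and Hudgens suggest comparing the mean estimated weight with $2p_1$. This check would reveal the failures in Theorem 1. When $1/2<\gamma<1$, however, the mean weight still converges to $2p_1$, by (10) and Theorem 2(a), although the $\sqrt n$ rate can be lost.

Two questions remain open. First, when $\gamma\ge1$ but Theorem 1(a) does not apply, no polynomial rate holds throughout $\mathcal P(J,r)$, yet consistency itself is undecided. Second, Theorems 2 and 3 concern rates only. They do not establish asymptotic normality or validity of Wald intervals when $E|L|^2=\infty$.

## References

Abadie, A. and Imbens, G. W. (2016). Matching on the estimated propensity score. *Econometrica*, 84:781–807.

Arya, S., da Fonseca, G. D., and Mount, D. M. (2017). Optimal approximate polytope membership. *Proceedings of the 28th ACM-SIAM Symposium on Discrete Algorithms*, 270–288.

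Chardon, H., Pathak, R., and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10:227–236.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report; arXiv:1107.3806.

Imbens, G. W. (2004). Nonparametric estimation of average treatment effects under exogeneity: a review. *Review of Economics and Statistics*, 86:4–29.

Kang, J. D. Y. and Schafer, J. L. (2007). Demystifying double robustness. *Statistical Science*, 22:523–539.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica*, 78:2021–2042.

Lunceford, J. K. and Davidian, M. (2004). Stratification and weighting via the propensity score in estimation of causal treatment effects: a comparative study. *Statistics in Medicine*, 23:2937–2960.

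Ma, X. and Wang, J. (2020). Robust inference using inverse probability weighting. *Journal of the American Statistical Association*, 115:1851–1860.

Nesterov, Y. and Nemirovskii, A. (1994). *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM.

Orihara, S. (2023). Evaluating the conservativeness of robust sandwich variance estimator in weighted average treatment effects. arXiv:2310.20182.

Reifeis, S. A. and Hudgens, M. G. (2020). On variance of the treatment effect in the treated using inverse probability weighting. arXiv:2011.11874. Revised version in *American Journal of Epidemiology* (2022), 191:1092–1097.

Su, F., Mou, W., Ding, P., and Wainwright, M. J. (2023). When is the estimated propensity score better? High-dimensional analysis and bias correction. arXiv:2303.17102.

## Appendix A. Bounds on the Likelihood Ratio and the Weights

Let $d=J+1$. The positive constants $c$ and $C$ may change from line to line. They may depend on the distribution and on $\varepsilon$, but not on $n$. "With high probability" (whp) means with probability tending to one.

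For $\delta\in\mathbb R^d$, put $e_i(\delta)=\operatorname{expit}\{(\alpha+\delta)^\top X_i\}$, $e_i=e_i(0)$ and $v_i=e_i(1-e_i)$. The log-likelihood ratio of individual $i$ is

$$\ell_i(\delta)=A_i\delta^\top X_i-\log\{1-e_i+e_i\exp(\delta^\top X_i)\}.$$

It is concave and vanishes at zero. Write $\ell_G=\sum_{i\in G}\ell_i$, $\hat\delta=\hat\alpha-\alpha$ and $\Lambda=\sum_i\ell_i(\hat\delta)\ge0$. For an untreated individual,

$$\ell_i(\hat\delta)=\log(1+h_i)-\log(1+\hat h_i)\le h_i . \tag{7}$$

We use repeatedly that $\operatorname{expit}$ and its derivative each change by a factor of at most $\exp(|t|)$ when their argument is shifted by $t$. Finally, define

$$\ell_G^+(\delta)=\max\Big\{\ell_G(\delta),\max_{i\in G:\,A_i=0}\ell_{G\setminus\{i\}}(\delta)\Big\},\qquad Q(\delta)=\sum_iv_i\min\{(\delta^\top X_i)^2,1\}.$$

**Lemma 1.** *Let the index set $G$ and the nonempty set $\Delta\subset\mathbb R^d$ depend only on the covariates, and suppose $\sum_{i\in G}\sup_{\delta\in\Delta}e_i(\delta)\le B$. Then, conditionally on the covariates,*

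$$E\sup_{\delta\in\Delta}\exp\{\ell_G^+(\delta)\}\le C_d(1+B)^{d+1}.$$

*Proof.* For $S\subset G$, let $P_\delta(S)$ be the probability under $\alpha+\delta$ that $S$ is the set of treated members of $G$. If the observed set is $S$ and $i\in G\setminus S$, then

$$\exp\{\ell_{G\setminus\{i\}}(\delta)\}\le\frac{P_\delta(S)+P_\delta(S\cup\{i\})}{P_0(S)}.$$

Hence $\exp\{\ell_G^+(\delta)\}\le\{P_\delta(S)+\sum_{i\in G\setminus S}P_\delta(S\cup\{i\})\}/P_0(S)$. The expectation is therefore at most $\sum_S(1+|S|)\sup_\Delta P_\delta(S)$.

Let $V_i$ be independent and uniform on $(0,1)$. The set $S_\delta=\{i\in G:V_i\le e_i(\delta)\}$ has law $P_\delta$. For $\delta\in\Delta$ it is contained in $U=\{i\in G:V_i\le\sup_\Delta e_i(\delta)\}$. Each condition $V_i\le e_i(\delta)$ defines a halfspace in $\delta$. By the bound on the number of cells in a hyperplane arrangement, at most $\sum_{j\le d}\binom{|U|}{j}\le(1+|U|)^d$ different sets $S_\delta$ occur as $\delta$ ranges over $\Delta$.

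Since $\sup_\Delta P_\delta(S)\le P(S=S_\delta\text{ for some }\delta\in\Delta)$, the sum is at most $E(1+|U|)^{d+1}$. The $j$th factorial moment of $|U|$ is at most $B^j$, which proves the claim. ∎

**Lemma 2.** *For some $c>0$, the event $\Omega_n$ that $Q(\delta)\ge cn\min(|\delta|^2,1)$ for all $\delta$ holds whp. Also whp, the MLE exists uniquely and*

$$\Lambda\le(d+2)\log n,\qquad Q(\hat\delta)\le6\Lambda,\qquad |\hat\delta|\le C(\log n/n)^{1/2}, \tag{8}$$

$$\sum_{i\in G}\hat e_i\le2\sum_{i\in G}e_i+2\Lambda\quad\text{for every index set }G. \tag{9}$$

*Proof.* By (C2), there is $R_0$ such that $E\{e(1-e)XX^\top1(|X|\le R_0)\}$ is positive definite. The law of large numbers gives $Q(\delta)\ge cn|\delta|^2$ for all $|\delta|\le1/R_0$, whp. Since $Q$ is nondecreasing along rays, $\Omega_n$ holds whp after decreasing $c$.

For $|u|=1$ and $t>0$, the log-likelihood at the parameter $tu$ is at most

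$$-t\sum_i1(|X_i|\le R_0)\{A_i(-u^\top X_i)_++(1-A_i)(u^\top X_i)_+\}.$$

The sum divided by $n$ converges, uniformly in $u$, to a positive continuous function. Thus whp the log-likelihood tends to $-\infty$ at infinity. It is strictly concave on $\Omega_n$, so the MLE exists uniquely whp.

Lemma 1 with $\Delta=\mathbb R^d$ and $B=n$, followed by Markov's inequality, gives the bound on $\Lambda$. By the score equations, $\Lambda=\sum_iKL_i$, where $KL_i$ is the Kullback-Leibler divergence of Bernoulli$(\hat e_i)$ from Bernoulli$(e_i)$. With $t_i=\hat\delta^\top X_i$,

$$KL_i=\int_0^{t_i}x\operatorname{expit}'(\alpha^\top X_i+x)\,dx\ge v_i\min(t_i^2,1)/6 .$$

This gives the second part of (8), and the third follows on $\Omega_n$. Finally, $(\sqrt{\hat e_i}-\sqrt{e_i})^2\le KL_i$ implies $\hat e_i\le2e_i+2KL_i$, which gives (9). ∎

Let $a_n=12(d+2)\log n$.

**Lemma 3.** *On $\Omega_n$, for large $n$ and each $a\in[1,a_n]$, there is an index set $G_a$ depending only on the covariates such that:*

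*(i) $\sum_{i\in G_a}e_i\le da/\eta$;*

*(ii) $|\delta^\top X_i|\le d$ whenever $i\notin G_a$ and $Q(\delta)\le a$;*

*(iii) the nonnegative variable $Z_a=\sup_{Q(\delta)\le a}\sum_{i\notin G_a}\ell_i(\delta)$ has conditional mean at most $d\exp(d)/2$.*

*Proof.* The set $\{Q\le a\}$ is a compact neighborhood of zero. As in the usual construction of an Auerbach basis, choose $w_1,\dots,w_d$ in this set with maximal absolute determinant. By Cramer's rule, every point of the set equals $\sum_jc_jw_j$ with all $|c_j|\le1$. Put $G_a=\{i:\max_j|w_j^\top X_i|>1\}$. Then (ii) holds, and (i) follows from

$$\eta\sum_{i\in G_a}e_i\le\sum_{i\in G_a}v_i\le\sum_jQ(w_j)\le da .$$

Let $S=\sum_{i\notin G_a}(A_i-e_i)X_i$. Given the covariates, $S$ has mean zero and covariance $I=\sum_{i\notin G_a}v_iX_iX_i^\top$, and it lies in the range of $I$. If $Q(\delta)\le a$, then (ii) and Taylor's theorem give

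$$\sum_{i\notin G_a}\ell_i(\delta)\le\delta^\top S-\tfrac12\exp(-d)\,\delta^\top I\delta\le\tfrac12\exp(d)\,S^\top I^\dagger S,$$

where $I^\dagger$ is the pseudoinverse. Taking expectations proves (iii). ∎

These lemmas reduce the error of (1) to the size of the largest weight. Let $\hat h_{\max}=\max_{i:A_i=0}\hat h_i$. Suppose the conclusions of Lemma 2 hold and $\max(1,6\Lambda)\le a\le a_n$.

For $i\notin G_a$, we have $|\hat h_i-h_i|\le Cv_i|t_i|$, because $|t_i|\le d$ and $h_i\le v_i/\eta^2$. Moreover, $\sum_{i\notin G_a}v_it_i^2\le d^2a$. For untreated $i\in G_a$, we have $|\hat h_i-h_i|\le\hat e_i(1+\hat h_{\max})+e_i/\eta$. The Cauchy-Schwarz inequality, (9) and Lemma 3(i) now give

$$\sum_{i:A_i=0}|\hat h_i-h_i|\le C\{\sqrt{na}+a(1+\hat h_{\max})\}. \tag{10}$$

Since $\sum_{A_i=0}h_i(Y_i-\hat\mu_0)=\sum_{A_i=0}(h_i-\hat h_i)(Y_i-\hat\mu_0)$,

$$|\widehat{ATT}-\widehat{ATT}^*|\le\frac{\sum_{A_i=0}|\hat h_i-h_i|}{\sum_{A_i=0}h_i}. \tag{11}$$

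The denominator in (11) is $n\{p_1+o_p(1)\}$.

**Proof of Theorem 3.** (a) Here Lemma 3(i) gives $|G_a|\le Ca$. If $a/12<\Lambda\le a/6$, then $Q(\hat\delta)\le a$, so either $Z_a>a/24$ or $\sup_\delta\ell_{G_a}(\delta)>a/24$. By Lemma 3(iii) and Lemma 1 with $B=|G_a|$, this has conditional probability at most

$$C/a+C(1+a)^{d+1}\exp(-a/24).$$

Sum over the powers of two between a large constant and $a_n$. Together with the first bound in (8), this shows that $\Lambda=O_p(1)$.

Now fix a large constant $a$ and suppose $6\Lambda\le a$. Weights outside $G_a$ are bounded by Lemma 3(ii). For untreated $i\in G_a$, (7) and $\Lambda\ge0$ give

$$\log(1+\hat h_i)\le\log(1/\eta)+Z_a+\sup_\delta\ell_{G_a}^+(\delta).$$

The right side is $O_p(1)$ by Lemmas 1 and 3. Thus $\hat h_{\max}=O_p(1)$, and (10) and (11) give the rate.

The ATE weights are $1+h_i$ in the untreated and $1+1/h_i$ in the treated. In the untreated, their total absolute estimation error is $O_p(\sqrt n)$ by (10). The same holds in the treated, by interchanging the exposure labels. The argument for (11) then applies to each weighted mean.

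(b) Take $a=a_n$. For large $n$, truncation does not affect weights outside $G_a$. Inside $G_a$, $\min(\hat h_i,\log n)\le\hat e_i(1+\log n)$. Hence (10) and (11) hold for the truncated weights, with $\log n$ in place of $\hat h_{\max}$. ∎

## Appendix B. Upper Bound on the Error

The exponent $\gamma$ comes from a covering bound. The power $(D-1)/2$ below is classical in convex approximation (Dudley, 1974), and related coverings appear in Arya et al. (2017). A short proof of the version needed here is included.

**Lemma 4.** *Let $D\ge1$ and $R\ge2$. Let $K$ be a compact convex subset of the unit ball of $\mathbb R^D$, and let $K'$ be its open $1/R$-neighborhood. Then $K$ can be covered by at most $C_DR^{(D-1)/2}\log R$ closed parallelepipeds contained in $K'$.*

*Proof.* We use the universal barrier (Nesterov and Nemirovskii, 1994, Sections 2.1, 2.3 and 2.5). On any bounded open convex set $K'\subset\mathbb R^D$ there is a smooth function $\Phi$ with positive definite Hessian and the following properties, where $\|v\|_x^2=v^\top\nabla^2\Phi(x)v$.

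- If $x\in K'$ and $\|y-x\|_x\le t<1$, then $y\in K'$ and $(1-t)\|v\|_x\le\|v\|_y\le\|v\|_x/(1-t)$ for all $v$.
- For all $x,y\in K'$, $\nabla\Phi(x)^\top(y-x)\le C_D$.

Put $t=1/(8D)$. Choose a maximal family of disjoint ellipsoids $E_j=\{y:\|y-x_j\|_{x_j}\le t\}$ with $x_j\in K$. The corresponding ellipsoid about any $x\in K$ meets some $E_j$, so

$$\|x-x_j\|_{x_j}\le t+t(1-t)^{-2}\le3t .$$

Thus $K$ is covered by the cubes with center $x_j$ and half-side $3t$, in coordinates orthonormal for $\|\cdot\|_{x_j}$. These cubes lie in $K'$ because $3t\sqrt D<1$.

It remains to count them. The first property gives $\int_{E_j}(\det\nabla^2\Phi)^{1/2}\ge c_D$. Each $y\in E_j$ is the midpoint of $x_j$ and a point of $K'$, so its distance from the boundary of $K'$ is at least $1/(2R)$.

Let $T_u$ be the set of points of $K'$ whose distance from the boundary lies in $[u,2u)$. Since $K'$ is convex and lies in a ball of radius two, $T_u$ has volume at most $C_Du$. The map $\nabla\Phi$ is injective, and by the second property it sends $T_u$ into a ball of radius $C_D/u$. The Cauchy-Schwarz inequality and a change of variables give

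$$\int_{T_u}(\det\nabla^2\Phi)^{1/2}\le\{\operatorname{vol}(T_u)\operatorname{vol}(\nabla\Phi(T_u))\}^{1/2}\le C_Du^{-(D-1)/2}.$$

Summing over the $O(\log R)$ values $u=2^j/(2R)\le2$, $j\ge0$, proves the lemma. ∎

**Proof of Theorem 2(a).** If $e(L)$ is constant, Theorem 3(a) applies. Otherwise, after an invertible linear change of covariates, $\operatorname{logit}e(L)=\alpha_0+L^{(1)}$. This change preserves the fitted weights and the moment condition. Take $a=a_n$ in Lemma 3 and assume $\varepsilon<1$.

*Step 1: reduction to a likelihood ratio.* Let

$$G=\{i\in G_a:\ e_i\ge n^{-2},\ |L_i|\le n^{1/r}\}.$$

The expected sum of $e_i$ over individuals who violate either inequality is at most $n^{-1}+nP(A=1,|L|^r>n)$, which tends to zero. Hence whp all members of $G_a\setminus G$ are untreated, and their $h_i$ sum to at most one. By (7) and $\Lambda\ge0$, every untreated $i\in G_a$ then satisfies

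$$\log(1+\hat h_i)\le\log(1/\eta)+1+Z_a+\ell_G^+(\hat\delta). \tag{12}$$

Weights outside $G_a$ are bounded and $Z_a=O_p(1)$. It remains to bound $\ell_G^+(\hat\delta)$.

*Step 2: removal of three coordinates.* If $J<3$, append zero coordinates to the $L_i$ and to $\hat\delta$ so that $J=3$. This is allowed because Lemma 1 requires no rank condition.

Put $D=J-2$ and $\tau=n^{-1/2}\log n$, so that $|\hat\delta|\le\tau$ whp. Let $\mathcal S$ consist of zero and the numbers $\pm\tau(1-\varepsilon)^j$, $j\ge0$, whose absolute value is at least $(1-\varepsilon)n^{-1/r}$. This set has $O(\log n)$ elements. For $s\in\mathcal S$ and $\Pi\subset\mathbb R^D$, define

$$\Delta(s,\Pi)=\{(\delta_0,\delta_1,\tau z,s'):\ |\delta_0|,|\delta_1|\le\tau,\ z\in\Pi,\ |s'-s|\le n^{-1/r}\}.$$

For $i\in G$, we have $|L_i^{(1)}|\le C\log n$. Therefore, for large $n$, replacing a point of $\Delta(s,\Pi)$ by $(0,0,\tau z,s)$ changes $\delta^\top X_i$ by at most two.

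There is $\zeta\in[1-\varepsilon,1]$ such that the last coordinate of $\zeta\hat\delta$ is within $n^{-1/r}$ of some $s\in\mathcal S$. Since $e_i(\zeta\hat\delta)\le e_i+\hat e_i$, (8), (9) and Lemma 3(i) give $\sum_{i\in G}e_i(\zeta\hat\delta)\le C\log n$. Consequently, for a suitable constant $C_1$, whp $\zeta\hat\delta\in\Delta(s,F_s)$, where

$$F_s=\Big\{z:\ |z|\le1,\ \sum_{i\in G}e_i(0,0,\tau z,s)\le C_1\log n\Big\}.$$

*Step 3: covering.* For each nonempty $F_s$, apply Lemma 4 to its convex hull $K$, with $R=\tau n^{1/r}$. Each function $z\mapsto e_i(0,0,\tau z,s)$ is an increasing function of an affine function. Its maximum over a polytope is therefore at most the sum of its values at the vertices.

By Carathéodory's theorem, $\sum_{i\in G}e_i(0,0,\tau z,s)\le(D+1)C_1\log n$ on $K$. Moving $z$ by at most $1/R$ changes each linear predictor by at most one, so the sum is at most $C\log n$ on $K'$. Each covering parallelepiped $\Pi$ has $2^D$ vertices, all in $K'$. Hence

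$$\sum_{i\in G}\sup_{\delta\in\Delta(s,\Pi)}e_i(\delta)\le C\log n .$$

The sets $\Delta(s,\Pi)$ depend only on the covariates. Since $(D-1)(1/r-1/2)/2=\gamma$, there are at most $n^\gamma(\log n)^C$ of them. Lemma 1, Markov's inequality and a union bound show that whp $\ell_G^+\le(\gamma+\varepsilon)\log n$ on their union, which contains $\zeta\hat\delta$.

Each function in the maximum defining $\ell_G^+$ is concave and vanishes at zero, so $\zeta\ell_G^+(\hat\delta)\le\ell_G^+(\zeta\hat\delta)$. Thus, whp,

$$\ell_G^+(\hat\delta)\le\frac{\gamma+\varepsilon}{1-\varepsilon}\log n .$$

As $\varepsilon$ is arbitrary, (12) gives the bound on the weights. By (10) and (11),

$$\widehat{ATT}-ATT=O_p\{(\log n/n)^{1/2}+n^{\gamma-1+\varepsilon}\}$$

for every $\varepsilon>0$. The error is also bounded by two, which completes the proof. ∎

## Appendix C. Derivations for the Examples

**Proof of Proposition 1.** All atoms have $L^{(1)}\le0$, so $e\le1/2$ and $W\le1$. The base atoms are affinely independent, and $p_1\ge0.99\operatorname{expit}(-1)>1/4$. Hence the distribution belongs to $\mathcal P_0(J)$. The layers contain at most $2\%$ of the treated population, so $\mu_0=\mu_1\le0.51$.

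(a) On layer $l$, $|L|\le n_l^{1/2+2\beta+o(1)}$. The probability of belonging to this layer is $n_l^{-1+\beta\max_bq_b+o(1)}$. The probability of belonging to it and being treated is at most $C/n_l$. Summing over $l$ and using $n_l\ge2^l$ proves both claims.

(b) Fix $n=n_l$ and put $w=\log\log n$. Whp no individual comes from a later layer. Call an individual *new* if drawn from layer $l$, and *old* if drawn from the base or an earlier layer. The following hold whp.

1. No new individual of type II or III is treated, since the expected number tends to zero.

2. For each treated new individual of type I, with label $(b,j)$, the type II atom $(b,j)$ is occupied, and at most $w$ other individuals occupy the type I atom $(b,j)$. The expected number of exceptions is at most $k\nu[\{1-(\log n)/n\}^{n-1}+\nu/w]$, which tends to zero.

3. $\sum_{\rm new}h_i\le w$, since the sum has bounded mean.

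4. $\sup_\delta\ell_{\rm old}(\delta)\le w^2$. An atom with $N$ individuals, treated fraction $\bar A$ and propensity score $e$ contributes at most $N\,KL(\bar A\,\|\,e)\le N(\bar A-e)^2/\{e(1-e)\}$. This bound has mean at most one, and there are at most $w$ old atoms.

5. For any fixed $C$, $|\ell_{\rm old}(\delta)|\le1$ whenever $|\delta|\le C/(\sqrt n\log n)$. Indeed, $|\ell_{\rm old}(\delta)|\le|\delta||S|+nw^2|\delta|^2$, where $S=\sum_{\rm old}(A_i-e_i)X_i$ satisfies $E|S|^2\le nw^2$.

6. $|\hat\delta|\le n^{-1/2}\log n$, by Lemma 2.

Now let $N_0$ count the new type III individuals, and let $N_b$ count the treated new type I individuals in block $b$. These multinomial counts converge jointly to the Poisson variables of Section 3, so (6) has probability $\pi+o(1)$. Work on this event, intersected with those above.

Put $q=\sum_bq_bN_b$. Under (6), $N_0$ is bounded and $q-\lambda N_0$ takes one of finitely many positive values. Write parameters as $\delta=(\delta_0,\delta_1,\theta/\sigma)$. For a new individual,

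$$\delta^\top X=\delta_0+\delta_1L^{(1)}+\phi(\theta).$$

*A lower bound on $\Lambda$.* If $N_b=1$, let $j_b$ be the label of the treated individual in block $b$. Otherwise let $j_b=0$. Take $\delta_0=\delta_1=0$, $s=\log M$, and $z_b,y_b$ as in (5). Then $|\theta|\le C\log n$, so the old individuals contribute at least $-1$ by fact 5. The new individuals contribute as follows.

- The treated individual in block $b$ has fitted probability $1/2$ and contributes at least $q_b\log M-\log2$.
- Each untreated individual at the same atom contributes at least $-\log2$.
- All other type I individuals, and all type II individuals, are untreated and have $\phi(\theta)\le0$. Their contributions are nonnegative.
- Each type III individual contributes at least $-\lambda\log M$.

Therefore

$$\Lambda\ge(q-\lambda N_0)\log M-Cw. \tag{13}$$

*An upper bound on $\Lambda$.* Write $\hat\delta=(\hat\delta_0,\hat\delta_1,\hat\theta/\sigma)$, and let $\hat s$ be the first coordinate of $\hat\theta$. By fact 6, $|\hat\delta_0+\hat\delta_1L^{(1)}|\le1$ for all new individuals. By (7) and facts 3 and 4,

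$$0\le\Lambda\le2w^2+\sum_{{\rm new},\,A_i=1}\ell_i(\hat\delta)-\sum_{{\rm new},\,A_i=0}\log(1+\hat h_i). \tag{14}$$

The first sum has at most $k$ terms, each at most $\log(1/e_i)\le C\log n$. Thus $\log\hat h_i\le C\log n$ for every untreated new individual. In a block with $N_b=1$, apply this to an occupant of the type II atom $(b,j_b)$. This gives

$$-2\log n-1+(\log n)f_{bj_b}(\hat\theta)\le C\log n,$$

so $f_{bj_b}(\hat\theta)\le C$. The treated individual in that block therefore satisfies

$$\ell_i(\hat\delta)\le\hat\delta^\top X_i+\log(1+h_i)\le q_b\hat s+C .$$

Each type III individual has $\log\hat h_i\ge\lambda\hat s-w-1$. Substituting these bounds in (14) gives

$$\Lambda\le(q-\lambda N_0)\hat s+Cw^2. \tag{15}$$

Comparing (13) and (15) yields $\hat s\ge\log M-Cw^2$. There is at least one type III individual, and each has weight at least $n^{\lambda\beta-o(1)}\ge n^\xi$.

*The estimator.* Write $H=H_{\rm old}+H_{\rm new}$. For old individuals, $h_i\le1$ and $|\hat\delta^\top X_i|\le wn^{-1/2}\log n$. Hence

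$$H_{\rm old}\le2n,\qquad \sum_{\rm old}|\hat h_i-h_i|\le2w\sqrt n\log n .$$

The variables $(1-A_i)h_i(Y_i-\mu_0)$ are bounded and have mean zero. Together with fact 3, this shows that, outside an event of vanishing probability,

$$\Big|\sum_{\rm old}(1-A_i)\hat h_i(Y_i-\mu_0)\Big|\le\sqrt n(\log n)^2,\qquad |\hat\mu_1-\mu_0|\le n^{-1/2}\log n .$$

All new individuals have $Y_i=1$, and $H_{\rm new}\ge n^\xi$ with $\xi>1/2$. For large $n$, therefore,

$$\hat\mu_0-\mu_0\ge\frac{0.49H_{\rm new}-\sqrt n(\log n)^2}{2n+H_{\rm new}}\ge0.48\,\frac{n^\xi}{2n+n^\xi}.$$

The error in $\hat\mu_1$ is of smaller order, which proves (b). ∎

**Proof of Theorem 2(b).** If $\gamma\le1/2$, use the base alone. It satisfies (3) with $\Sigma>0$.

If $\gamma>1/2$, then $J\ge4$ and $1-\rho=\min(\gamma,1)>1/2$. Take $k=1$, $q_1=J-3$ and $\nu=\kappa=1$. Choose

$$\beta<\min\Big\{\frac1{J-3},\frac{2-r}{4r}\Big\},\qquad \lambda<J-3,$$

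close enough to these bounds that some $\xi<\lambda\beta$ exceeds $\max(1/2,1-\rho-\varepsilon)$. Proposition 1(a) gives the moment condition. The outcome $N_0=N_1=1$ satisfies (6), so $\pi\ge\exp(-2)$. Since $\xi<1$, Proposition 1(b) gives $|\widehat{ATT}|\ge0.15\,n^{\xi-1}$ at $n=n_l$, with probability at least $\exp(-2)-o(1)$. The claim follows because $\xi-1>-\rho-\varepsilon$. ∎

**Proof of Theorem 1.** (a) Take $k=2$, $q_1=1$, $q_2=J-5$ and $\nu=\kappa=1$. The condition on $r$ permits the choices

$$\frac1{J-4}<\beta<\min\Big\{\frac1{J-5},\frac{2-r}{4r}\Big\},\qquad \frac1\beta<\lambda<J-4 .$$

The outcome $N_0=N_1=N_2=1$ satisfies (6), so $\pi\ge\exp(-3)$. Apply Proposition 1 with $1<\xi<\lambda\beta$.

(b) Take all $q_b=1$, and choose $\beta\in(0,1/5)$ with $r(1/2+2\beta)+\beta<1$. Then $E|L|^r<\infty$. Put $\lambda=4/\beta$ and $\nu=k^{-2/3}$, and choose $\kappa$ with $\exp(-\kappa)<\varepsilon/2$.

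As $k\to\infty$, $P(\max_{b\ge1}N_b\ge2)\le k\nu^2/2\to0$, while $\sum_{b\ge1}N_b$ is Poisson with mean $k^{1/3}\to\infty$. Hence $\pi\to1-\exp(-\kappa)$. Fix $k$ with $\pi>1-\varepsilon$, so that $J=2k+2$.

Work on the event used in the proof of Proposition 1(b), with $\xi=7/2$. For large $n=n_l$,

$$\widehat{ATT}\le-0.4,\qquad H\ge n^{7/2},\qquad \max_i|X_i|\le n .$$

Only old individuals can have $Y_i=0$, so $1-\hat\mu_0\le2n/H$. Since $Y$ is binary,

$$\sum_{A_i=0}|u_i|=2\hat\mu_0(1-\hat\mu_0)\le4n/H,\qquad |\hat g|\le4n^2/H .$$

Whp each base atom holds at least $cn$ individuals, whose fitted probabilities converge to the true ones. The smallest eigenvalue of $\hat I$ is then at least $cn$, so $|\hat g^\top\hat I^{-1}X_i|\le Cn^2/H$ for every $i$.

Each expression in (2) is the squared norm of a vector in $\mathbb R^n$. By the preceding bounds, both vectors lie within $Cn^{5/2}/H=o(n^{-1/2})$ of the vector with entries $A_i(Y_i-\hat\mu_1)/\sum_jA_j$. The squared norm of that vector is at most $1/(4\sum_jA_j)$. Since $\sum_jA_j/n\to p_1\ge1/4$, both $\hat\Sigma$ and $\hat\Sigma^*$ are at most two outside a further event of vanishing probability. ∎
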